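\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\q}{\mathfrak{q}}
\newcommand{\dd}{\,\mathrm{d}}

\title{An Error-Function Metric for the\\ Envelope Unadjusted Langevin Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Wasserstein bound of Eftekhari,
Vargas and Zygalakis for the envelope unadjusted Langevin algorithm. Their
argument rests on a contraction theorem of Eberle and Majka and on a comparison
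with the Langevin diffusion. We replace the first by an exact Gaussian integral
and the second by integration by parts. The constants improve, and one
restriction on the step size disappears. Read literally, the original statement
fails for some varying envelopes. Our version holds for every schedule and
implies the original one whenever its proof applies.
\end{abstract}

\section{Introduction}

Sampling from a density $\p\propto e^{-F}$ on $\R^d$ is a basic task in Bayesian
computation. For smooth $F$, a common tool is the unadjusted Langevin algorithm
(ULA), which is the Euler scheme for
\[
\mathrm{d}X_t=-\nabla F(X_t)\dd t+\sqrt2\dd W_t .
\]
For non-smooth $F$, Eftekhari, Vargas and Zygalakis~\cite{EVZ} run ULA on smooth
envelopes $F_\gamma$ of $F$, such as the Moreau--Yosida or forward-backward
envelopes, and let $\gamma$ change along the way. Their main theorem
\cite[Theorem~5.1]{EVZ} bounds the $\W_1$ error of this envelope ULA (EULA). The
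difficulty is that the envelopes are strongly convex only over long distances,
so a gradient step can push nearby points apart.

One line of research meets this difficulty by combining the reflection
coupling~\cite{LR} with a concave function of the distance~\cite{CW,Eb}. Eberle
and Majka~\cite{EM} carried the method over to Euler schemes; see
also~\cite{MMS,HMW}. They couple two transitions, bound a truncated second
moment of the change in distance from below, and turn that bound into a
contraction. Their Theorem~2.12 is quoted in~\cite{EVZ} and carries most of the
weight there.

A second line begins with Durmus and Moulines~\cite{DM}, who bounded total
variation distances by using the fact that the discrete reflection coupling maps
error functions to error functions. De Bortoli and Durmus~\cite{DD} combine a
multi-step minorization of this kind with a Foster--Lyapunov condition, and then
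pass from a weighted metric to $\W_1$; see~\cite{DEEGM} for perturbed chains.
More recently, contraction in every $\W_p$ was proved for the
diffusion~\cite{Lu}, and a sharper bias bound for ULA was proved under global
strong convexity~\cite{PW}. Neither of these two results covers EULA.

\paragraph{Contributions.}
We observe that \emph{a linear function plus an error function} is already a
contracting distance. The noise leaves the linear part unchanged and rescales
the argument of the error function. At short range the rescaling beats the
drift, and at long range the drift contracts the linear part. Each part has been
used before, in \cite[Lemma~2.7(i)]{EM} and in~\cite{DM} respectively, but we
have not seen their sum used in this way. The outcome is as follows.
\begin{itemize}
\item The contraction follows in a single step from one identity and two
elementary cases. There is no coupling to construct, no moment estimate and no
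minorization argument.
\item The discretization error follows from integration by parts. The diffusion
is never used, and the only tool beyond calculus with Lipschitz functions is the
dual formula for $\W_1$.
\item We make explicit how the constants depend on the schedule, and show by an
example that this dependence cannot be ignored.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:problem} fixes the setting, and Section~\ref{sec:known} recalls
the bound of~\cite{EVZ}. Section~\ref{sec:metric} defines the metric.
Section~\ref{sec:main} states our theorem and deduces the earlier bound. The
whole proof of the theorem consists of Section~\ref{sec:proof} and
Appendices~\ref{app:metric}--\ref{app:disc}. Appendix~\ref{app:example} contains
the example and is independent of the rest.

\section{Statement of the Problem}\label{sec:problem}

Let $\p\propto e^{-F}$ be a probability measure on $\R^d$ with a finite first
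moment, and write $|\cdot|$ for the Euclidean norm. In~\cite{EVZ}, $F$ is the
sum of a smooth convex function, a continuous convex function and the indicator
of a convex body. We need only the following hypothesis on its envelopes.

\begin{assumption}\label{ass}
For each $\gamma\in(0,\gamma^0)$, the function $F_\gamma:\R^d\to\R$ is
differentiable, and there are $\lambda_\gamma,\mu_\gamma>0$ and
$\rho_\gamma\ge0$ with
\begin{align}
|\nabla F_\gamma(x)-\nabla F_\gamma(y)|&\le\lambda_\gamma|x-y|
 &&\text{for all }x,y,\label{eq:smooth}\\
\langle x-y,\nabla F_\gamma(x)-\nabla F_\gamma(y)\rangle&\ge\mu_\gamma|x-y|^2
 &&\text{if }|x-y|\ge\rho_\gamma.\label{eq:convex}
\end{align}
\end{assumption}

The admissible envelopes of~\cite{EVZ} must also converge pointwise to $F$ as
$\gamma\to0$ and dominate some $F^0$ with $e^{-F^0}$ integrable. Our proof uses
neither property.

Assumption~\ref{ass} forces $\mu_\gamma\le\lambda_\gamma$. Integrating
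\eqref{eq:convex} along rays from $y=0$ gives
$F_\gamma(x)\ge\mu_\gamma|x|^2/4-C_\gamma$ for a constant $C_\gamma$. Hence
$\p_\gamma\propto e^{-F_\gamma}$ is a probability measure with Gaussian tails.

A \emph{schedule} is a sequence of parameters $\gamma_k\in(0,\gamma^0)$ and step
sizes $h_k>0$. Given one, EULA is the recursion
\begin{equation}
x_{k+1}=x_k-h_k\nabla F_{\gamma_k}(x_k)+\sqrt{2h_k}\,\zeta_{k+1},
\tag{EULA}
\end{equation}
where the $\zeta_k$ are standard Gaussian vectors, independent of each other and
of $x_0$. Let $\q_k$ be the law of $x_k$. We abbreviate
$\p_{\gamma_k},\lambda_{\gamma_k},\mu_{\gamma_k},\rho_{\gamma_k}$ to
$\p_k,\lambda_k,\mu_k,\rho_k$, and we require
\begin{equation}\label{eq:step}
h_k\le\min\Big(\frac1{6\lambda_k},\frac{\mu_k}{\lambda_k^2},
\frac{\rho_k^2}{3}\Big),\qquad k\ge0 .
\end{equation}
In particular $\rho_k>0$. For a strongly convex envelope, \eqref{eq:convex}
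holds with any positive radius.

The goal is to bound $\W_1(\q_k,\p)$. We may assume that $\q_0$, and hence every
$\q_k$, has a finite first moment, since otherwise the bounds below are
infinite. For such measures, the Kantorovich--Rubinstein formula
\cite[Remark~6.5]{Vi} states that
\begin{equation}\label{eq:KR}
\W_1(\nu,\nu')=\sup\Big\{\int\phi\dd(\nu-\nu'):\
\phi\text{ is $1$-Lipschitz}\Big\}.
\end{equation}

\section{The Known Bound and Its Limitation}\label{sec:known}

Let $c_0$ be the universal constant of \cite[Equation~(6.6)]{EM}. It lies
between $0.007$ and $0.0072$, see \cite[Equation~(15)]{DD}. Keeping the
numbering of~\cite{EVZ}, put
\begin{align*}
c_{6,k}&=(1+h_k\lambda_k)\rho_k,\qquad c_{7,k}=7\lambda_k\rho_k/c_0,\\
c_{8,k}&=\min\Big(\frac{\mu_k}2,\frac{245}{24c_0}(\lambda_k\rho_k)^2\Big)
 e^{-\frac{49}{6c_0}\lambda_k\rho_k^2},\\
\alpha_k&=\lambda_k\sqrt{h_k^3d}\,\big(\sqrt{h_k\lambda_k}+\sqrt2\big)
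 +\W_1(\p_k,\p)+\W_1(\p_{k+1},\p).
\end{align*}
Under \eqref{eq:step} and the further restriction
$h_k\le c_0^2/(970\lambda_k^2\rho_k^2)$, Theorem~5.1 of~\cite{EVZ} asserts that
\begin{equation}\label{eq:old}
\begin{split}
\W_1(\q_k,\p)\le{}& e^{c_6c_7}\Big[\W_1(\q_0,\p_0)\prod_{i=0}^{k-1}(1-c_8h_i)
 +\sum_{i=0}^{k-1}\alpha_i\prod_{j=i+1}^{k-1}(1-c_8h_j)\Big]\\
&+\W_1(\p_k,\p).
\end{split}
\end{equation}

The constants $c_6,c_7,c_8$ appear there without an index, although they are
defined from the data of step $k$. The proof iterates a contraction in the
metric with profile $r\mapsto\int_0^r e^{-c_{7,k}\min(s,c_{6,k})}\dd s$, as if
this profile were the same at every step. That is legitimate when the profile
does not increase with $k$, that is, when
\begin{equation}\label{eq:mono}
c_{7,k}\ \text{ and }\ c_{6,k}c_{7,k}\ \text{ are nondecreasing in }k .
\end{equation}
For a general schedule, the constants have to account for the earlier steps.

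\begin{prop}[\textsc{Dependence on the schedule}]\label{prop:example}
There is an example that meets all hypotheses of \cite[Theorem~5.1]{EVZ}, with
$\gamma_k$ nonincreasing, in which \eqref{eq:old} fails at $k=1$ for the
prefactor $e^{c_{6,1}c_{7,1}}$ and every $c_8\ge0$.
\end{prop}

We will prove a bound for every schedule. It yields \eqref{eq:old} under
\eqref{eq:mono} and in several other cases, and it always yields \eqref{eq:old}
with the worst parameters seen so far.

\section{Error-Function Metric}\label{sec:metric}

For two parameters $\bar\lambda,\bar\rho>0$, set $K=\bar\lambda\bar\rho^2$ and
$a=\bar\lambda+\bar\rho^{-2}$, and define the odd increasing functions
\begin{equation}\label{eq:theta}
\psi(r)=\int_0^re^{-as^2}\dd s,\qquad
\theta(r)=e^{-K}r+5K\psi(r),\qquad r\in\R .
\end{equation}
We say that $\phi:\R^d\to\R$ \emph{has modulus} $\theta$ if
$|\phi(x)-\phi(y)|\le\theta(|x-y|)$ for all $x,y$. Our metric is
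\begin{equation}\label{eq:D}
\D(\nu,\nu')=e^{-10K}\sup\Big\{\int\phi\dd(\nu-\nu'):\
\phi\text{ has modulus }\theta\Big\}.
\end{equation}
The triangle inequality is immediate from the definition. Throughout, $Z$ is a
standard Gaussian variable on $\R$.

\begin{prop}[\textsc{Properties of the metric}]\label{prop:metric}
For $r\ge0$ and $h>0$, the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item\label{it:equiv} $e^{-K}r\le\theta(r)\le e^{5K}r$, and
$e^{-11K}\W_1\le\D\le\W_1$.
\item\label{it:heat}
$\E\,\theta(r+\sqrt{8h}\,Z)=e^{-K}r+5K\psi\big(r/\sqrt{1+16ah}\big)$.
\item\label{it:mono} As a function of $L=\bar\lambda\bar\rho$ and
$K=\bar\lambda\bar\rho^2$, the metric $\D$ is nonincreasing in each variable.
\end{enumerate}
\end{prop}

Identity~\ref{it:heat} is the reason for the choice \eqref{eq:theta}. The factor
$e^{-10K}$ in \eqref{eq:D} serves only to secure~\ref{it:mono}, which is not
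needed for a fixed envelope.

\section{Iteration Complexity of EULA}\label{sec:main}

The schedule enters our constants through the following notion.

\begin{defn}[\textsc{Majorants}]
Sequences $\bar\lambda_k\ge\lambda_k$ and $\bar\rho_k\ge\rho_k$ are majorants of
the schedule if $\bar\lambda_k\bar\rho_k$ and $K_k:=\bar\lambda_k\bar\rho_k^2$
are nondecreasing in $k$.
\end{defn}

Every schedule has majorants, for instance the running maxima
$\max_{i\le k}\lambda_i$ and $\max_{i\le k}\rho_i$.

\begin{thm}[\textsc{Iteration complexity}]\label{thm:main}
Under Assumption~\ref{ass}, take any schedule satisfying \eqref{eq:step} and any
majorants of it. Put
\[
\kappa_i=\frac{\mu_i}2e^{-6K_i},\qquad
\beta_i=\frac{\sqrt2}3\lambda_i\sqrt{h_i^3d}+\W_1(\p_i,\p_{i+1}).
\]
Then, for every $k\ge0$,
\begin{equation}\label{eq:new}
\begin{split}
\W_1(\q_k,\p)\le{}& e^{11K_k}\Big[\W_1(\q_0,\p_0)\prod_{i=0}^{k-1}(1-\kappa_ih_i)
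 +\sum_{i=0}^{k-1}\beta_i\prod_{j=i+1}^{k-1}(1-\kappa_jh_j)\Big]\\
&+\W_1(\p_k,\p).
\end{split}
\end{equation}
\end{thm}

The earlier bound now follows by comparing constants. Its fourth restriction on
the step size is not needed.

\begin{cor}[\textsc{Recovery of the known bound}]\label{cor}
Let Assumption~\ref{ass} and \eqref{eq:step} hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every schedule, \eqref{eq:old} holds with $c_6,c_7,c_8$ computed from
$\max_{i\le k}\lambda_i$, $\max_{i\le k}\rho_i$ and $\min_{i\le k}\mu_i$.
\item Suppose that one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item $\gamma_k$ is constant;
\item $\lambda_k$ is nondecreasing, and $\rho_i\le7\rho_k$ whenever $i\le k$;
\item condition \eqref{eq:mono}.
\end{enumerate}
Then \eqref{eq:old} holds with the prefactor $e^{c_{6,k}c_{7,k}}$ and the
factors $1-c_{8,i}h_i$. If $\mu_i$ or $c_{8,i}$ is nonincreasing in $i$, it also
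holds with the factors $1-c_{8,k}h_i$.
\end{enumerate}
\end{cor}

\begin{proof}
The triangle inequality gives $\beta_i\le\alpha_i$. Since $c_0\le0.01$,
\begin{equation}\label{eq:compare}
c_{6,i}c_{7,i}\ge700\lambda_i\rho_i^2,\qquad
c_{8,i}\le\tfrac12\mu_ie^{-700\lambda_i\rho_i^2}.
\end{equation}
The same inequalities hold for the worst parameters, so (a) follows from
\eqref{eq:new} with the running maxima.

For (b), we choose majorants with $K_i\le49\lambda_i\rho_i^2$. In cases (i) and
(ii), the running maxima will do. In case (iii), take $\bar\rho_i=c_{6,i}$ and
$\bar\lambda_i=7\lambda_i/(6+6h_i\lambda_i)\ge\lambda_i$. Then
$\bar\lambda_i\bar\rho_i=c_0c_{7,i}/6$ and $K_i=c_0c_{6,i}c_{7,i}/6$ are
nondecreasing, and $K_i\le\frac{49}{36}\lambda_i\rho_i^2$. In all three cases,
\eqref{eq:compare} gives $11K_k\le c_{6,k}c_{7,k}$ and $\kappa_i\ge c_{8,i}$.
Finally, let $i\le k$. If $\mu_i\ge\mu_k$, then
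$\kappa_i\ge\kappa_k\ge c_{8,k}$. If $c_{8,i}\ge c_{8,k}$, then again
$\kappa_i\ge c_{8,k}$.
\end{proof}

\begin{remark}[\textsc{Forward-backward envelope}]
Case (i) is the one used in \cite[Corollary~5.2]{EVZ}. The constants in
\cite[Proposition~4.2]{EVZ} have the form
$\lambda_\gamma=\gamma^{-1}+\mathrm{const}$, $\mu_\gamma=\mathrm{const}$ and
$\rho_\gamma=2R/(1-\gamma/\gamma^{\mathrm{FB}})$. Thus case (ii) covers every
nonincreasing sequence $\gamma_k$ with $\gamma_0\le6\gamma^{\mathrm{FB}}/7$.
More generally, whenever $\lambda_k$ is nondecreasing, we may take
$\bar\lambda_k=\lambda_k$ and $K_k=\max_{i\le k}\lambda_i\rho_i^2$ in
Theorem~\ref{thm:main}.
\end{remark}

\section{Proof of Theorem~\ref{thm:main} (Iteration Complexity)}\label{sec:proof}

Let $\D_k$ be the metric \eqref{eq:D} with parameters $\bar\lambda_k,\bar\rho_k$.
For a standard Gaussian vector $\zeta$, set
\[
T_k(x)=x-h_k\nabla F_{\gamma_k}(x),\qquad
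Q_k\phi(x)=\E\,\phi\big(T_k(x)+\sqrt{2h_k}\,\zeta\big).
\]
The kernel $Q_k$ acts on measures by $\int\phi\dd(\nu Q_k)=\int Q_k\phi\dd\nu$,
so that $\q_{k+1}=\q_kQ_k$. We need two facts about a single step, which are
proved in Appendices~\ref{app:contr} and~\ref{app:disc}.

\begin{prop}[\textsc{Contraction}]\label{prop:contr}
For probability measures $\nu,\nu'$ with finite first moments,
$\D_k(\nu Q_k,\nu'Q_k)\le(1-\kappa_kh_k)\,\D_k(\nu,\nu')$.
\end{prop}

\begin{lem}[\textsc{One-step bias}]\label{lem:disc}
We have $\W_1(\p_kQ_k,\p_k)\le\frac{\sqrt2}3\lambda_k\sqrt{h_k^3d}$.
\end{lem}

What remains is the usual recursion, as in~\cite{EVZ}.
Proposition~\ref{prop:metric} gives $\D_{k+1}\le\D_k\le\W_1$, and therefore
\begin{align*}
\D_{k+1}(\q_{k+1},\p_{k+1})
&\le\D_k(\q_kQ_k,\p_kQ_k)+\W_1(\p_kQ_k,\p_k)+\W_1(\p_k,\p_{k+1})\\
&\le(1-\kappa_kh_k)\,\D_k(\q_k,\p_k)+\beta_k .
\end{align*}
The factors $1-\kappa_kh_k$ are positive, because
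$\kappa_kh_k\le\lambda_kh_k\le1/6$. By induction from
$\D_0(\q_0,\p_0)\le\W_1(\q_0,\p_0)$, the square bracket in \eqref{eq:new} bounds
$\D_k(\q_k,\p_k)$. Since
\[
\W_1(\q_k,\p)\le e^{11K_k}\D_k(\q_k,\p_k)+\W_1(\p_k,\p)
\]
by Proposition~\ref{prop:metric}\ref{it:equiv}, the theorem follows.\qed

\appendix
\numberwithin{equation}{section}

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}

Let $d=1$ and let $M$ be large. Take $F(x)=x^2/2$ on $[-M,M]$ and $F=\infty$
elsewhere. Fix a smooth $b\ge0$ supported in $[1,3]$ with $b'(2)=-4$, and set
\[
F_\gamma(x)=\frac{x^2}2+\frac{(|x|-M)_+^2}{2\gamma}+(\gamma-1)_+M^2\,b(x/M),
\qquad 0<\gamma<3 .
\]
These functions dominate $x^2/2$ and converge pointwise to $F$. They satisfy
\eqref{eq:smooth} with $\lambda_\gamma=1+\gamma^{-1}+2\|b''\|_\infty$. The last
term has derivative at most $2M\|b'\|_\infty$ in absolute value, and it vanishes
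for $\gamma\le1$. Hence \eqref{eq:convex} holds with $\mu_\gamma=1/2$, where
$\rho_\gamma=8M\|b'\|_\infty$ for $\gamma>1$ and $\rho_\gamma=M^{-2}$ for
$\gamma\le1$.

Choose $x_0=2M$, $\gamma_0=2$, and $\gamma_k=1$ for $k\ge1$. Use the largest
step sizes allowed in~\cite{EVZ}, so that $h_0=cM^{-2}$ with $c>0$ independent
of $M$. Since $F_2'(2M)=-3M/2$ and $\p$ is centered,
\[
\W_1(\q_1,\p)\ge\E x_1=2M+\frac{3c}{2M}.
\]
On the other hand, $\W_1(\q_0,\p)=2M$. Moreover, $\p$ is $\p_k$ conditioned on
$[-M,M]$, so $\W_1(\p_k,\p)\le\int_{|x|>M}2|x|\dd\p_k=O(e^{-M^2/2})$. It follows
that $\alpha_0=O(M^{-3})$. As $c_{6,1}c_{7,1}=O(M^{-4})$, the right-hand side of
\eqref{eq:old} at $k=1$ is at most $2M+O(M^{-3})$. This is smaller than
$\W_1(\q_1,\p)$ for large $M$.\qed

\section{Proof of Proposition~\ref{prop:metric}}\label{app:metric}

\ref{it:equiv} Use $0\le\psi(r)\le r$ and $1+5K\le e^{5K}$, and then
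\eqref{eq:KR}.

\medskip\noindent
\ref{it:heat} We must show that
$\E\,\psi(r+\sqrt{8h}\,Z)=\psi(r/\sqrt{1+16ah})$. Both sides vanish at $r=0$,
because $\psi$ is odd. Their derivatives agree by the Gaussian integral
\[
\E\,e^{-a(r+\sqrt{8h}Z)^2}=\frac1{\sqrt{1+16ah}}\,e^{-ar^2/(1+16ah)} .
\]

\noindent
\ref{it:mono} We have $a=(1+K)L^2/K^2$. The substitution $s=Ku$ shows that
\[
J:=\frac{\psi(r)}K=\int_0^{r/K}e^{-(1+K)L^2u^2}\dd u
\]
is nonincreasing in $L$ and in $K$. Since $\theta=e^{-K}r+5K^2J$, we obtain
$\partial_L\theta\le0$ and $\partial_K\theta\le10KJ=10\psi$. Also
$\theta\ge(e^{-K}+5K)\psi\ge\psi$. Thus $e^{-10K}\theta(r)$ is nonincreasing in
both variables. So is $\D$, which is the supremum of $\int\phi\dd(\nu-\nu')$
over all $\phi$ with modulus $e^{-10K}\theta$.\qed

\section{Proof of Proposition~\ref{prop:contr}}\label{app:contr}

We drop the index $k$. Let $\phi$ have modulus $\theta$. By \eqref{eq:D}, it
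suffices to show that $Q\phi$ has modulus $(1-\kappa h)\theta$. Fix $x,y$ and
put $r=|x-y|$ and $\hat r=|T(x)-T(y)|$.

\paragraph{The noise.}
We start with a reflection inequality. It is the dual form of the reflection
coupling, and the Euclidean case of the principle that the one-dimensional heat
flow controls moduli of continuity~\cite{AC}. Choose the origin and orthonormal
axes so that the points $T(x)$ and $T(y)$ are $\pm(\hat r/2,0,\dots,0)$, in that
order. Let $z^*$ be $z$ with the sign of its first coordinate reversed, and let
$n$ be the density of $T(x)+\sqrt{2h}\,\zeta$. Then $T(y)+\sqrt{2h}\,\zeta$ has
density $n(z^*)$, and $n(z)\ge n(z^*)$ for $z_1>0$. Consequently,
\begin{align*}
Q\phi(x)-Q\phi(y)
&=\int_{z_1>0}\big(\phi(z)-\phi(z^*)\big)\big(n(z)-n(z^*)\big)\dd z\\
&\le\int_{z_1>0}\theta(2z_1)\big(n(z)-n(z^*)\big)\dd z
=\int_{\R^d}\theta(2z_1)\,n(z)\dd z,
\end{align*}
where the last equality holds because $\theta$ is odd. The last integral is
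$\E\,\theta(\hat r+\sqrt{8h}\,Z)$, so Proposition~\ref{prop:metric}\ref{it:heat}
gives
\begin{equation}\label{eq:S}
Q\phi(x)-Q\phi(y)\le S:=e^{-K}\hat r+5K\psi\Big(\frac{\hat r}{\sqrt{1+16ah}}\Big).
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
S\le\theta(r)-\tfrac12\mu he^{-K}r .
\end{equation}
Since $r\ge e^{-5K}\theta(r)$, the claim gives $S\le(1-\kappa h)\theta(r)$,
which is what we need.

\paragraph{Long distances: $r\ge\rho$.}
By \eqref{eq:smooth}, \eqref{eq:convex} and $h\lambda^2\le\mu$,
\[
\hat r^2\le(1-2h\mu+h^2\lambda^2)r^2\le(1-h\mu)r^2 .
\]
Hence $\hat r\le(1-h\mu/2)r$. As $\psi$ is increasing, \eqref{eq:claim} follows.

\paragraph{Short distances: $r<\rho$.}
Now $\hat r\le(1+h\lambda)r$ by \eqref{eq:smooth}. Put
$t=h(\lambda+\bar\rho^{-2})$. Then $t\le ah$, and $t\le\frac16+\frac13=\frac12$
by \eqref{eq:step}. Therefore
$\big(\frac{1+t}{1-t}\big)^2=1+\frac{4t}{(1-t)^2}\le1+16t$, and
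\[
\frac{\hat r}{\sqrt{1+16ah}}\le\frac{(1+t)\,r}{\sqrt{1+16t}}\le(1-t)\,r
\le r-\frac{hr}{\bar\rho^2}.
\]
On $[0,\bar\rho]$ we have $\psi'\ge e^{-a\bar\rho^2}=e^{-K-1}$. Inserting these
bounds in \eqref{eq:S} yields
\[
S-\theta(r)\le e^{-K}h\lambda r-5Ke^{-K-1}\frac{hr}{\bar\rho^2}
=-\Big(\frac5e\,\bar\lambda-\lambda\Big)he^{-K}r .
\]
This implies \eqref{eq:claim}, because $5/e>3/2$ and
$\bar\lambda\ge\lambda\ge\mu$.\qed

\section{Proof of Lemma~\ref{lem:disc}}\label{app:disc}

Write $U=F_{\gamma_k}$, $\lambda=\lambda_k$ and $h=h_k$. Let $X\sim\p_k$ be
independent of the standard Gaussian vector $\zeta$, and set
\[
Y_s=X+s\zeta-\tfrac{s^2}2\nabla U(X).
\]
Then $Y_0\sim\p_k$ and $Y_{\sqrt{2h}}\sim\p_kQ_k$. This path comes from the
familiar view of a Langevin step as one leapfrog step of Hamiltonian
dynamics~\cite{Ne}. The computation below is the infinitesimal form of the
invariance of the Gibbs measure under those dynamics.

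By \eqref{eq:KR} and mollification, it is enough to test against smooth $\phi$
with $|\nabla\phi|\le1$. The Hessian $\nabla^2U$ exists almost everywhere and
has norm at most $\lambda$. We integrate
$\E[\phi(Y_s)\langle\nabla U(X),\zeta\rangle]$ by parts in two ways, once in $X$
and once in $\zeta$. There are no boundary terms, since $\phi(Y_s)$ is Lipschitz
in $(X,\zeta)$ and both densities have Gaussian tails. Equating the two results
gives
\[
\E\big\langle\nabla\phi(Y_s),\,\zeta-\tfrac{s^2}2\nabla^2U(X)\zeta\big\rangle
=\E\big\langle\nabla\phi(Y_s),\,s\nabla U(X)\big\rangle .
\]
Together with $\E|\zeta|\le\sqrt d$, this shows that
\begin{align*}
\frac{\mathrm d}{\mathrm ds}\E\,\phi(Y_s)
&=\E\big\langle\nabla\phi(Y_s),\,\zeta-s\nabla U(X)\big\rangle\\
&=\frac{s^2}2\,\E\big\langle\nabla\phi(Y_s),\,\nabla^2U(X)\zeta\big\rangle
\le\frac{s^2}2\lambda\sqrt d .
\end{align*}
Integrating over $0\le s\le\sqrt{2h}$, we conclude that
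\[
\W_1(\p_kQ_k,\p_k)\le\frac{(2h)^{3/2}}6\lambda\sqrt d
=\frac{\sqrt2}3\lambda\sqrt{h^3d},
\]
which is the assertion of the lemma.\qed

\end{document}
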